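# Independent Cascades Are Hard to Learn without Timestamps

Claude

*Autonomous unpublished manuscript*

## Abstract

Given examples that record the seed set of a cascade and the set of nodes it finally reached, we ask whether the influence function of an independent cascade model can be learned in polynomial time. Narasimhan et al. (2015) showed that polynomially many examples suffice, but their efficient algorithm needs activation times, and the computational question for final sets has remained open. We answer it in the negative, even when the graph is known, every node is observed, and all cycles pass through a single node. Finding link probabilities that predict well is NP-hard. An efficient learner with *any* form of hypothesis would solve learning parity with noise in dimension $d$ in time $2^{O(\sqrt d)}$, and learning with errors in time $2^{O(\sqrt{d\log d})}$. Without any assumption, statistical query learning to error $\varepsilon$ on $N$ nodes has complexity $N^{\Omega(\log(1/\varepsilon))}$. The proofs combine the context specific independence of noisy-OR models with feedback, which makes observed variables behave like latent ones.

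## 1 INTRODUCTION

When a product, an opinion or an infection spreads through a network, one would like to predict whom it will reach from a given set of initial nodes. The strengths of the links are rarely known, so predictions must be based on earlier cascades. Often the records show where each cascade started and whom it reached, but not the order of events.

We consider the independent cascade model (Kempe et al., 2003), in which each link of a directed graph transmits independently with its own probability. Table 1 gives an example with nodes $o$, $p$ and $m$. Activation times would distinguish its two settings. So would the final sets, if the feedback link $m\to p$ were absent. With that link, cascades started at $o$ have the same distribution of final sets in both settings (see Appendix A).

| | $o\to p$ | $o\to m$ | $p\to m$ | $m\to p$ |
|---|---|---|---|---|
| Setting 0 | 1/2 | 1/2 | 1/2 | 1 |
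| Setting 1 | 2/3 | 1/4 | 3/4 | 1 |

Table 1: Two choices of link probabilities that cannot be told apart from the seed set $\{o\}$.

When activation times are recorded, efficient learning algorithms are available (Netrapalli and Sanghavi, 2012; Narasimhan et al., 2015; Chen et al., 2021). Without them, Amin et al. (2014) gave efficient algorithms for trees. For general graphs and arbitrary seed distributions, Narasimhan et al. (2015) proved that the influence function is PAC learnable from polynomially many final sets, but their estimator maximizes a non-convex likelihood. He et al. (2016) extended this result to incomplete records and pointed out that it gives no efficient algorithm. They, like Du et al. (2014), turned to hypotheses outside the model class, with guarantees that may require exponentially many features. This leaves open whether any polynomial-time learner exists.

The closest hardness result is due to Feldman and Kothari (2014). Influence functions are coverage functions, and they showed that learning a coverage function from its values is as hard as learning disjoint DNF. This does not answer our question, because a final set reveals the state of *every* node, including any that a reduction would like to hide. Indeed, the natural network for a coverage function is acyclic, and known acyclic networks are easy to learn from final sets.

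Our starting point is an observation of Hyttinen et al. (2011) on noisy-OR models, of which the independent cascade model is a cyclic version. They noted that conditioning on a variable being *off* creates no dependence among its causes, since it only reweights each cause separately. They used this to identify links despite latent confounding. We use it to conceal links. Two nodes that are both off reweight their causes by a product of two factors, and this product can be uninformative although each factor depends on a secret. When either node is on, feedback activates all the causes and so erases their states.

Section 2 defines the model and the learning problem. In Section 3 we prove hardness for arbitrary hypotheses. Section 4 derives an unconditional bound for statistical queries, and Section 5 shows that learning within the model class is NP-hard.

## 2 CASCADES AS NOISY-OR MODELS WITH FEEDBACK

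A *network* is a directed graph $G=(V,E)$ on $N$ nodes together with link probabilities $b_{uv}$. Each link is independently *live* ($B_{uv}=1$) with probability $b_{uv}$. Given a seed set $S$, the *final set* $A$ consists of the nodes reachable from $S$ along live links. Its indicator vector is the least solution of the noisy-OR equations

$$X_v=\bigvee_{u:\,(u,v)\in E}(B_{uv}\wedge X_u)\ \vee\ \mathbf 1\{v\in S\}.$$

The *rate* of a link is $\theta_{uv}=-\ln(1-b_{uv})$, and an absent link has rate zero. A link with probability one is *sure*. The *influence function* is $F_v(S)=P(v\in A\mid S)$. For a seed distribution $\mathcal D$, the error of a hypothesis $H$ is

$$\mathrm{err}(H)=\mathbb E_{S\sim\mathcal D}\ \frac1N\sum_{v\in V}\big(H_v(S)-F_v(S)\big)^2 .$$

This is the excess squared loss used by Narasimhan et al. (2015) and He et al. (2016).

**Definition 1** *A* learner *receives $G$, numbers $\lambda,\varepsilon>0$, and independent examples $(S,A)$ generated by an unknown $\mathcal D$ and unknown link probabilities in $[\lambda,1-\lambda]$. With probability at least $2/3$ it outputs a circuit $H$ with $\mathrm{err}(H)\le\varepsilon$. A* proper *learner instead outputs link probabilities for $G$ whose influence function has error at most $\varepsilon$. Either is* efficient *if it runs in time polynomial in $N$, $1/\lambda$ and $1/\varepsilon$.*

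Acyclic graphs admit an efficient learner. Given its parents, a node outside $S$ follows a generalized linear model with link function $1-e^{-t}$, which can be learned in mean square in polynomial time (Kakade et al., 2011). Sampling the learned conditionals in topological order then approximates the law of $A$ in total variation. A hard instance therefore needs cycles.

The following is the form of context specific independence that survives in cyclic networks. The same factorization underlies the treatment of negative findings by Heckerman (1989) and the final size equations for epidemics (Ball, 1986).

**Lemma 1** *Let $U$ be disjoint from $S$, and let $Z\subseteq V\setminus U$. Then*

$$P_G(A=Z\mid S)=P_{G-U}(A=Z\mid S)\,\exp\Big(-\sum_{z\in Z,\ v\in U}\theta_{zv}\Big).$$

*Proof.* We have $A=Z$ exactly when the cascade on $G-U$ ends at $Z$ and no link from $Z$ to $U$ is live. These events concern disjoint sets of links. ∎

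Links *leaving* $U$ do not appear in the formula, so we are free to use them for erasure. We will build networks with sure links and then remove those links as follows.

**Lemma 2** *In a network with $n$ nodes, replace each sure link $u\to v$ by a bundle of $n$ paths $u\to z\to v$ through new nodes, with all new link probabilities $1/2$. Take a final set of the original network, and add to it each new node whose parent it contains, independently with probability $1/2$. The result is within total variation distance $n^2(3/4)^n$ of the final set of the new network with the same seeds.*

*Proof.* Use the same outcomes for the links that the networks share, and use the links $u\to z$ as the coins. Except with probability $n^2(3/4)^n$, every bundle contains a live path, and then the two sets coincide. ∎

## 3 HARDNESS

In this section we embed noisy linear equations into cascades. Fix integers $q,k\ge2$ and $\ell\ge1$. A secret $s=(s_1,\dots,s_k)$ and an input $x=(x_1,\dots,x_k)$ each consist of $k$ blocks in $\mathbb Z_q^\ell$. Put

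$$\chi_s(x)=\cos\big(2\pi\langle s,x\rangle/q\big).$$

An object is *public* if it does not depend on $s$. We seek a network whose influence function encodes $\chi_s$, and whose final sets reveal nothing else about $s$.

The construction has four steps. We first build a device that exposes one average over a cascade. Next we express $\chi_s$ through such an average. We then realize this average in a network where all other dependence on $s$ cancels. Finally, we generate examples without knowing $s$.

**Step 1.** Let $G_0$ be an acyclic network on a node set $W$, with final set $A_0$. Add a *probe* $p$ and a *mask* $m$. Give each $w\in W$ a link of rate $\alpha_w\ge0$ to $p$ and a link of rate $\beta_w\ge0$ to $m$. Add sure links from $m$ to $p$ and from $p$ to every node of $W$. Every cycle passes through $p$.

Write $\alpha(Z)=\sum_{w\in Z}\alpha_w$, and similarly for $\beta$. For $S\subseteq W$ let

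$$g(S)=\mathbb E\big[e^{-\alpha(A_0)}\mid S\big].$$

The final set is either a subset of $W$, or $W\cup\{p\}$, or $W\cup\{p,m\}$. Its law is determined by

$$P(A=Z\mid S)=P(A_0=Z\mid S)\,e^{-\alpha(Z)-\beta(Z)}\qquad(Z\subseteq W),\tag{1}$$

$$P(A=W\cup\{p\}\mid S)=(1-g(S))\,e^{-\beta(W)}.\tag{2}$$

Equation 1 is Lemma 1 with $U=\{p,m\}$. For (2), first delete $m$. By Lemma 1 the probe then stays off with probability $g(S)$, and otherwise the final set is $W\cup\{p\}$. Restoring $m$ multiplies the probability of this last outcome by $e^{-\beta(W)}$, again by Lemma 1.

Suppose that $G_0$, $\beta(W)$ and the sum $\alpha(A_0)+\beta(A_0)$ are public. Then the examples depend on the secret only through $g(S)$, in which $A_0$ is averaged out as if it were latent.

**Step 2.** We obtain $\chi_s$ by averaging over a ring of four-state variables. Index $\mathbb R^4$ by $\{0,1,2,3\}$, and let $\mathbf e=(1,1,1,1)^T$ and $\mathbf u=\frac14(-3,-1,1,3)^T$. Fix a $4\times2$ matrix $Q$ whose columns are orthonormal and orthogonal to $\mathbf e$ and $\mathbf u$. With $R_\varphi$ the rotation of the plane by $\varphi$, define

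$$M_\varphi=\mathbf e\mathbf e^T+\mathbf u\mathbf u^T+\gamma\,QR_\varphi Q^T,\qquad\gamma=1/100 .$$

The three summands act on mutually orthogonal subspaces, so

$$\mathrm{tr}(M_{\varphi_1}\cdots M_{\varphi_k})=4^k+(5/4)^k+2\gamma^k\cos(\varphi_1+\dots+\varphi_k).\tag{3}$$

A network offers only disjunctions and non-negative rates, so we must express $M_\varphi$ in those terms. We use the threshold encoding familiar from graph cut methods (Ishikawa, 2003). Let $\mathcal F$ consist of 16 functions on $\{0,1,2,3\}^2$: the constant $1$, and

$$f_{rt}(h,h')=\mathbf 1\{h\ge r\ \text{or}\ h'\ge t\},\qquad r,t\in\{1,2,3,4\},\ (r,t)\ne(4,4).$$

Every function $\psi$ on this domain equals $\sum_{f\in\mathcal F}c_ff$, where the constant has coefficient $\psi(0,0)$ and, for $r,t\le3$,

$$c_{rt}=\psi(r-1,t)+\psi(r,t-1)-\psi(r,t)-\psi(r-1,t-1),$$

$$c_{r4}=\psi(r,3)-\psi(r-1,3),\qquad c_{4t}=\psi(3,t)-\psi(3,t-1).$$

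Indeed, telescoping gives $\psi(3,3)-\psi(h,h')=\sum c_{rt}(1-f_{rt}(h,h'))$, and we subtract this from the same identity at $(0,0)$. Apply the expansion to

$$\psi_\varphi(h,h')=1+h+h'-\ln M_\varphi(h,h').\tag{4}$$

We check that this is well defined and that all its coefficients $c_f(\varphi)$ are positive. The entries of $\mathbf e\mathbf e^T+\mathbf u\mathbf u^T$ lie in $[7/16,25/16]$, and its adjacent $2\times2$ minors equal $(\mathbf u_r-\mathbf u_{r-1})(\mathbf u_t-\mathbf u_{t-1})=1/4$. The third summand changes each entry by at most $\gamma$, and hence each minor by less than $0.07$. The entries and these minors stay positive, which gives $c_{rt}>0$.

The last row and column of $M_\varphi$ are within $\gamma$ of $(7,13,19,25)/16$, so consecutive ratios in them are below $2$. This gives $c_{r4},c_{4t}>0$. Finally, $M_\varphi(0,0)<2$ gives $\psi_\varphi(0,0)>0$. By continuity and periodicity there are absolute constants $\delta,C$ with

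$$0<\delta\le c_f(\varphi)\le C\qquad\text{for all }f\text{ and }\varphi.$$

Sort the $q$ values $c_f(2\pi y/q)$ and take successive differences, starting from $\delta$. This yields public sets $T_{fj}\subseteq\mathbb Z_q$ and numbers $\Delta_{fj}\ge0$ such that

$$c_f(2\pi y/q)=\delta+\sum_{j=1}^q\Delta_{fj}\,\mathbf 1\{y\in T_{fj}\},\qquad\sum_j\Delta_{fj}\le C.\tag{5}$$

Put $K_f=2\delta+\sum_j\Delta_{fj}$ and $K=\sum_fK_f$. Then $32\delta\le K\le32\delta+16C$ for every $q$.

**Step 3.** We now specify $G_0$, the seed set $S(x)$, and the rates. There is a source $o$, which is always seeded. For each $i\le k$ there is a path $o\to z_{i1}\to z_{i2}\to z_{i3}$. Let $h_i$ count the active nodes among $z_{i1},z_{i2},z_{i3}$, and set $h_{k+1}=h_1$. We want the independent variables $h_i$ to have the law

$$\pi(h)=e^{2h}/\Gamma,\qquad\Gamma=1+e^2+e^4+e^6 .$$

To this end, the link into $z_{ir}$ has probability $\pi(\{h\ge r\})/\pi(\{h\ge r-1\})$. For $f\in\mathcal F$ write $f^i=f(h_i,h_{i+1})$. This is the disjunction of the states of one or two of the nodes introduced so far.

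For every tuple $(i,\sigma,f,j)$ with $i\le k$, $\sigma\in\mathbb Z_q^\ell$, $f\in\mathcal F$ and $j\le q$, add a *cell* of four nodes. Here $\sigma$ is a candidate value of $s_i$. Let $L=\mathbf 1\{\langle\sigma,x_i\rangle\in T_{fj}\}$. The set $S(x)$ contains the first and fourth nodes of the cell if $L=1$, and the second and third if $L=0$. The second and fourth nodes receive sure links from the nodes whose disjunction is $f^i$. In $A_0$ the four states are therefore

$$\underbrace{L,\quad\neg L\vee f^i}_{\text{first half}},\qquad\underbrace{\neg L,\quad L\vee f^i}_{\text{second half}} .$$

The first half has $1+Lf^i$ active nodes, and the second has $1+(1-L)f^i$. The total, $2+f^i$, does not depend on $L$. This completes $G_0$, which is acyclic and public.

The source and path nodes have $\alpha_w=\beta_w=0$. Every cell node starts with $\alpha_w=\beta_w=\delta/q^{\ell+1}$. *In the cells with $\sigma=s_i$, we add $\Delta_{fj}$ to $\alpha_w$ on the first half and to $\beta_w$ on the second half.* This is the only use of the secret, and it does not affect which links are present.

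There are $q^{\ell+1}$ cells for each pair $(i,f)$. With $y_i=\langle s_i,x_i\rangle$ and $\varphi_i=2\pi y_i/q$, Equation 5 gives

$$\begin{aligned}\alpha(A_0)&=\sum_{i,f}\Big[\delta(2+f^i)+\sum_j\Delta_{fj}\big(1+\mathbf 1\{y_i\in T_{fj}\}f^i\big)\Big]\\&=kK+\sum_i\psi_{\varphi_i}(h_i,h_{i+1}).\end{aligned}\tag{6}$$

In contrast, the two quantities that Step 1 requires to be public are

$$\alpha(A_0)+\beta(A_0)=\sum_{i,f}K_f\,(2+f^i),\qquad\beta(W)=2kK.\tag{7}$$

When we average $e^{-\alpha(A_0)}$ over $h_1,\dots,h_k$, the factors $e^{2h_i}$ in $\pi$ cancel the linear terms in (4). By (3) and (6),

$$g(S(x))=\big(\Gamma e^{K+1}\big)^{-k}\,\mathrm{tr}(M_{\varphi_1}\cdots M_{\varphi_k})=g_0+g_1\chi_s(x),\tag{8}$$

where $g_0>0$ and $g_1=2\gamma^k(\Gamma e^{K+1})^{-k}$ are public.

Let $\omega=P(A\subseteq W\mid S(x))$. By (1) and (7), $\omega$ depends on neither $s$ nor $x$, and $\omega\le e^{-2kK}$. It can be computed as the trace of a power of a $4\times4$ matrix. From (2) and (8),

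$$F_m(S(x))=1-\omega-\big(1-g(S(x))\big)e^{-2kK}=\xi_0+\xi\,\chi_s(x),\tag{9}$$

with $\xi_0$ public and $\xi=g_1e^{-2kK}=2^{-\Theta(k)}$.

**Step 4.** The network so far has $n=64kq^{\ell+1}+3k+3$ nodes. Remove its sure links by Lemma 2. Then double the number of nodes by attaching leaves to $m$, each by a link of probability $1/2$ from $m$. Call the resulting graph $G^*$. Algorithm 1 generates examples for it from public information and an unbiased estimate of $\chi_s(x)$.

---

**Algorithm 1** Generating an example without the secret.

Input: $x$, and a random number $Y$ with $|Y|\le1/\rho$ and $\mathbb E[Y\mid x]=\chi_s(x)$.

1. Run the cascade on $G_0$ from $S(x)$ to obtain $A_0$.
2. With probability $e^{-\alpha(A_0)-\beta(A_0)}$, computed from (7), set $A=A_0$.
3. Otherwise, set $A=W\cup\{p\}$ with probability $(1-g_0-g_1Y)\,e^{-2kK}/(1-\omega)$, and $A=W\cup\{p,m\}$ with the remaining probability.
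4. Extend $A$ as in Lemma 2. If $m\in A$, add each leaf independently with probability $1/2$. Output $(S(x),A)$.

---

We treat the public real constants as exact. Rounding them to $O(n)$ bits, with the coefficients in (5) rounded before sorting, changes the distributions by $2^{-\Omega(n)}$. The bound in (a) below absorbs this error.

**Lemma 3** *For each $\rho\in(0,1]$ there is a $k_0$ such that the following holds whenever $k\ge k_0$ and $q^\ell\ge k_0$. The public graph $G^*$ has $N=(kq^\ell)^{\Theta(1)}$ nodes, all its cycles pass through $p$, and its link probabilities lie in $[1/N,1-1/N]$. For every $s$ and every distribution of $x$:*

*(a) Algorithm 1 runs in time $\mathrm{poly}(N)$, and its output is within total variation distance $2^{-\Omega(n)}$ of a true example.*

*(b) Let $\varepsilon=\xi^2/1000=2^{-\Theta(k)}$. A public polynomial-time procedure turns any $H$ with $\mathrm{err}(H)\le\varepsilon$ into a function $\hat\chi$ with values in $[-1,1]$ and $\mathbb E[\hat\chi\chi_s]\ge\mathbb E[\chi_s^2]-1/4$.*

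*Proof.* We have $n(n-2)\le N\le2(n+n^3)$. The links from cells to $p$ and $m$ have rates between $\delta/n$ and $\delta+C$, and all other link probabilities are absolute constants in $(0,1)$. Bundles and leaves create no cycle avoiding $p$. This proves the claims about $G^*$.

For (a), Equation 6 gives $g\le e^{-kK}$, and taking $x=0$ in (8) gives $g_0+g_1\le e^{-kK}$. Since $K\ge32\delta$ and $\omega\le e^{-2kK}$, the number in line 3 lies in $[0,1]$ for large $k$. Line 2 reproduces (1). Line 3 is reached with probability $1-\omega$, independently of $Y$, so averaging over $Y$ and using (8) reproduces (2). Lemma 2 accounts for line 4.

For (b), let $\bar H(x)$ be the average of $H_v(S(x))$ over the leaves. Each leaf is active with probability $F^*_m/2$, where $F^*$ is the influence function of $G^*$. The leaves are half of all nodes, so Jensen's inequality gives $\mathbb E(2\bar H-F_m^*)^2\le8\varepsilon$. By Lemma 2, $F_m^*$ is within $2^{-\Omega(n)}$ of (9). Let $\hat\chi$ be $(2\bar H-\xi_0)/\xi$, clipped to $[-1,1]$. Then

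$$\|\hat\chi-\chi_s\|_2\le\sqrt{0.008}+2^{-\Omega(n)}/\xi\le1/4,$$

because $n\ge kq^\ell$ and $q^\ell$ is large. The claim follows from the Cauchy–Schwarz inequality. ∎

It remains to supply $Y$. Consider a modulus $2\le q\le\mathrm{poly}(d)$ and a symmetric noise variable $\eta$ on $\mathbb Z_q$, whose bias $\rho=\mathbb E\cos(2\pi\eta/q)$ is known and at least a positive constant. The problem of *noisy linear equations* is to distinguish independent samples $(x,\langle s,x\rangle+\eta)$, with $x$ uniform in $\mathbb Z_q^d$, from uniformly random pairs. It includes learning parity with noise (LPN) at any constant noise rate below $1/2$, and learning with errors (LWE) with the parameters of Regev (2009). The four steps give our main result.

**Theorem 1** *Suppose that there is an efficient learner for the graphs in which one node meets every cycle. Then noisy linear equations can be distinguished from random, with constant advantage and for every secret, in time $2^{O(\sqrt{d\log q})}$.*

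*Proof.* Take $k=\lceil\sqrt{d\log_2q}\,\rceil$ and $\ell=\lceil\sqrt{d/\log_2q}\,\rceil$, and pad $s$ and $x$ with zeros to length $k\ell$. Then $q^\ell$, $n$, $N$ and $1/\varepsilon$ are all $2^{\Theta(k)}$.

From a sample $(x,y)$ form $Y=\cos(2\pi y/q)/\rho$. For noisy equations, symmetry of the noise gives $\mathbb E[Y\mid x]=\chi_s(x)$. Run the learner on the outputs of Algorithm 1, with $\lambda=1/N$, for its time bound of $2^{O(k)}$ steps. Form $\hat\chi$ from its hypothesis, or put $\hat\chi=0$ if it returns none.

For noisy equations, the total simulation error is $2^{O(k)}2^{-\Omega(n)}=o(1)$. Moreover $\mathbb E\chi_s^2\ge1/2$, since the mean of $\cos(4\pi\langle s,x\rangle/q)$ is $0$ or $1$. Hence, with probability at least $2/3-o(1)$, the expectation over a fresh sample satisfies

$$\mathbb E\big[\hat\chi(x)\cos(2\pi y/q)\big]=\rho\,\mathbb E[\hat\chi\chi_s]\ge\rho/4 .$$

For random pairs this expectation is zero, whatever $\hat\chi$ is. A further $O(\rho^{-2})$ samples separate the two cases. ∎

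No algorithm with running time $2^{d^{1-c}}$, for a constant $c>0$, is known for either LPN or LWE with these parameters. The best known bound for LPN is $2^{O(d/\log d)}$ (Blum et al., 2003). If that bound is optimal, the same proof shows that learning takes time $N^{\Omega(\log N/\log\log N)}$ for an inverse polynomial $\varepsilon$.

Subexponential hardness of these problems is a standard assumption in cryptography (Yu and Zhang, 2016) and in learning theory (Vardi, 2026), and enumerating candidates for blocks of a secret is a standard device. Noisy parities were embedded in chains of *hidden* states by Kearns et al. (1994). What is new here is that no node is hidden.

Theorem 1 also applies when the graph is unknown, or when activations are randomly missing as in He et al. (2016), since the reduction can withhold that information itself. If sure links are permitted, a single feedback *link* suffices: add a sure link from $p$ to one new node, and let the links to $W$ leave from that node instead.

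## 4 STATISTICAL QUERIES

Many practical estimators, such as moment matching and gradient methods, use the data only through approximate averages. For these we need no hardness assumption. A *statistical query* learner (Kearns, 1998) submits functions $\phi(S,A)\in[-1,1]$ and receives their expectations up to an additive tolerance $\tau$. Its computation is otherwise unrestricted. Lemma 3 lets us apply the Fourier argument of Blum et al. (1994).

**Theorem 2** *Let $q=2$, let $k\le\ell$ with $k$ sufficiently large, and let $x$ be uniform. Take $G^*$ and $\varepsilon$ from Lemma 3, so that $N=2^{\Theta(\ell)}$ and $\varepsilon=2^{-\Theta(k)}$. A learner that makes $T\ge1$ statistical queries of tolerance $\tau$, and succeeds with probability $2/3$ for every secret, satisfies*

$$T/\tau^2\ge2^{k\ell}/10=N^{\Omega(\log(1/\varepsilon))}.$$

*Proof.* Put $d=k\ell$ and suppose that $T/\tau^2<2^d/10$. Then $\tau>2^{-d/2}$. Since $n\ge2^\ell$ and $d\le\ell^2$, the error in Lemma 3(a) changes the expectation of a query by less than $\tau/2$.

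Run Algorithm 1 with $Y=\chi_s(x)\in\{-1,1\}$. Given $x$, the expectation of a query has the form $\phi_0(x)+\chi_s(x)\phi_1(x)$, where $\phi_0$ and $\phi_1$ are public and $|\phi_1|\le1$. By Parseval's identity, at most $4/\tau^2$ secrets have $|\mathbb E\chi_s\phi_1|>\tau/2$. For all others, $\mathbb E\phi_0$ is a valid answer. Let the oracle give this answer whenever it is valid.

Fix the learner's coins. For all but $4T/\tau^2<0.4\cdot2^d$ secrets it sees the same answers and returns the same hypothesis. By Lemma 3(b), success requires $\mathbb E[\hat\chi\chi_s]\ge3/4$. By Parseval's identity this holds for at most one $s$. The success probability for a uniformly random secret is thus at most $0.4+2^{-d}<2/3$, a contradiction. ∎

In particular, no statistical query learner has complexity $f(\varepsilon)\,\mathrm{poly}(N)$, for any function $f$.

## 5 PROPER LEARNING

The estimator of Narasimhan et al. (2015) returns link probabilities. For learners of this kind we can weaken the assumption to $\mathrm{NP}\ne\mathrm{RP}$, and keep all link probabilities bounded away from zero and one. We follow the pattern of Pitt and Valiant (1988), using the two settings of Table 1 as truth values.

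Positive one-in-three satisfiability is NP-complete (Garey and Johnson, 1979, problem LO4). An instance is a list of triples of distinct variables, and a solution makes exactly one variable in each triple true.

For each variable $i$ take two copies of the network of Table 1, indexed by $i$ and $i'$. Copy $t$ has its own nodes $o_t$ and $p_t$, and all copies share $m$. Every cycle passes through $m$. A solution defines link probabilities: for a true variable, copy $i$ has setting 1 and copy $i'$ has setting 0, and for a false variable the settings are exchanged.

Let $\mathcal D$ be uniform on the seed sets in Table 2, and let $J$ be their number. Let $R$ consist of $m$ and all the $p_t$. The law of the final set is the same for every solution.

| Row | Seed set $S$ | Outcomes other than $S\cup R$ |
|---|---|---|
| 1 | $\{m\}$ | none |
| 2 | $\{o_t\}$, for each copy | $S$ with probability $1/4$; $S\cup\{p_t\}$ with probability $1/8$ |
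| 3 | $\{p_i,p_{i'}\}$, for each variable | $S$ with probability $1/8$ |
| 4 | $\{o_i,o_{i'},p_i,p_{i'}\}$, for each variable | $S$ with probability $3/64$ |
| 5 | $\{p_i,p_j,p_l\}$, for each triple | $S$ with probability $1/16$ |

Table 2: The distribution of examples for a satisfiable instance.

Remove the sure links by Lemma 2. All link probabilities now lie in $[1/4,3/4]$. Table 2 lets us generate examples, up to exponentially small error, without knowing a solution. Run a proper learner with $\varepsilon=\zeta^2/(NJ)$, for a small absolute constant $\zeta$.

Suppose that the instance is satisfiable and the learner succeeds. Then, on every listed seed set, every activation probability of the learned network is within $2\zeta$ of the value implied by Table 2. In a given copy of that network, let $a,b,c$ be the probabilities of $o_t\to p_t$, $o_t\to m$ and $p_t\to m$. Let $w$ be the probability that the bundle from $m$ to $p_t$ contains a live path. Write $\bar a=1-a$ and so on, and let $\approx$ denote equality up to $O(\zeta)$.

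Row 1 gives $w\approx1$. In row 2, the probabilities that $p_t$ and $m$ stay off are, respectively,

$$\bar a(\bar b+b\bar w)\approx1/4,\qquad\bar b(\bar a+a\bar c)\approx3/8 .$$

Thus $\bar a\bar b\approx1/4$ and $a\bar b\bar c\approx1/8$, so that

$$\bar b\bar c=(\bar a\bar b)\bar c+a\bar b\bar c\approx(2\bar c+1)/8.$$

Rows 3 and 4 now give

$$\bar c_i\bar c_{i'}\approx1/8,\qquad(2\bar c_i+1)(2\bar c_{i'}+1)\approx3.$$

It follows that $\bar c_i+\bar c_{i'}\approx3/4$, and hence that $(\bar c_i-1/4)(\bar c_i-1/2)\approx0$. One of these two factors has absolute value at least $1/8$, so $\bar c_i\approx1/4$ or $\bar c_i\approx1/2$.

Declare variable $i$ true if $\bar c_i<3/8$. For a triple with $\nu$ true variables, row 5 gives $2^{-3-\nu}\approx\bar c_i\bar c_j\bar c_l\approx1/16$. For small $\zeta$ this forces $\nu=1$, so the assignment is a solution. We stop the learner at its time bound and accept only after checking the assignment, so an unsatisfiable instance is never accepted. We have proved the following.

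**Theorem 3** *Unless $\mathrm{NP}=\mathrm{RP}$, there is no efficient proper learner, even when all link probabilities lie in $[1/4,3/4]$, every seed set has at most four nodes, and one node meets every cycle.*

## 6 CONCLUSION

We have shown that influence in the independent cascade model, although learnable from polynomially many final sets, cannot be learned from them in polynomial time under standard assumptions. The difficulty appears on graphs that are one node away from being acyclic. It comes from the same property that makes noisy-OR links identifiable under confounding: an inactive node acts on its causes by a simple reweighting, which a second inactive node can cancel.

Theorems 1 and 2 use dependent seeds and some links of inverse polynomial probability, and their bounds are quasi-polynomial. It remains to determine (i) whether a matching $N^{O(\log(1/\varepsilon))}$ algorithm exists, (ii) whether learning with arbitrary hypotheses stays hard when $\lambda$ is a constant, and (iii) whether link probabilities can be recovered efficiently on all directed graphs when every node is seeded independently.

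## References

Amin, K., Heidari, H., and Kearns, M. (2014). Learning from contagion (without timestamps). In *ICML 2014*.

Ball, F. (1986). A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. *Advances in Applied Probability*, 18(2):289–310.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC 1994*.

Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4):506–519.

Chen, W., Sun, X., Zhang, J., and Zhang, Z. (2021). Network inference and influence maximization from samples. In *ICML 2021*.

Du, N., Liang, Y., Balcan, M.-F., and Song, L. (2014). Influence function learning in information diffusion networks. In *ICML 2014*.

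Feldman, V. and Kothari, P. (2014). Learning coverage functions and private release of marginals. In *COLT 2014*.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. W. H. Freeman.

He, X., Xu, K., Kempe, D., and Liu, Y. (2016). Learning influence functions from incomplete observations. In *NIPS 2016*.

Heckerman, D. (1989). A tractable inference algorithm for diagnosing multiple diseases. In *UAI 1989*.

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2011). Noisy-OR models with latent confounding. In *UAI 2011*.

Ishikawa, H. (2003). Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10):1333–1336.

Kakade, S., Kalai, A. T., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *NIPS 2011*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006.

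Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E., and Sellie, L. (1994). On the learnability of discrete distributions. In *STOC 1994*.

Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. In *KDD 2003*.

Narasimhan, H., Parkes, D. C., and Singer, Y. (2015). Learnability of influence in networks. In *NIPS 2015*.

Netrapalli, P. and Sanghavi, S. (2012). Learning the graph of epidemic cascades. In *SIGMETRICS 2012*.

Pitt, L. and Valiant, L. G. (1988). Computational limitations on learning from examples. *Journal of the ACM*, 35(4):965–984.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6).

Vardi, G. (2026). Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.

Yu, Y. and Zhang, J. (2016). Cryptography with auxiliary input and trapdoor from constant-noise LPN. In *CRYPTO 2016*.

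## A DETAILS OF THE EXAMPLE

Let $a,b,c$ be the probabilities of $o\to p$, $o\to m$ and $p\to m$ in Table 1, and seed $o$. The sure link $m\to p$ rules out the final set $\{o,m\}$. By Lemma 1,

$$P(A=\{o\})=(1-a)(1-b),\qquad P(A=\{o,p\})=a(1-b)(1-c).$$

Setting 0 gives $\frac12\cdot\frac12=\frac14$ and $\frac12\cdot\frac12\cdot\frac12=\frac18$. Setting 1 gives $\frac13\cdot\frac34=\frac14$ and $\frac23\cdot\frac34\cdot\frac14=\frac18$. In both, the remaining probability $5/8$ falls on $\{o,p,m\}$.

Without the feedback link, the final set $\{o,m\}$ would have probability $(1-a)b$, which is $1/4$ in setting 0 and $1/12$ in setting 1. With timestamps, one would see $p$ become active in the first round with probability $a$, which is $1/2$ or $2/3$.
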